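# A direct proof of asymptotic coverage for precision-based sequential experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study a randomized experiment that is stopped as soon as the confidence interval for the average treatment effect is sufficiently narrow. The main theorem of Nordin and Schultzberg (2024) is that the final interval has the nominal coverage in the limit as the target width shrinks. We give a short proof that computes the characteristic function directly at the stopping time, by means of one telescoping sum. It requires only finite variances, and it uses no central limit theorem, maximal inequality or Anscombe-type theorem. The fixed-power and conservative designs follow as corollaries. The original proof takes for granted that the estimated variance is never zero. We show that the theorem can fail otherwise, and we use the same argument to find the exact limiting coverage in every case.

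## 1 Introduction

An experimenter who wants an estimate of a given precision rarely knows the outcome variances well enough to fix the sample size beforehand. If units arrive one at a time, a natural solution is to keep sampling until the usual confidence interval has half-width at most $d$. Chow and Robbins (1965) justified this procedure for a single mean, and Robbins, Simons and Starr (1967) treated a difference of two means. Nordin and Schultzberg (2024) develop it for randomized experiments under the name *fixed-width confidence interval design* (FWCID). Their Theorem 1 states that the coverage tends to the nominal level as $d\to0$.

The difficulty is that the sample size depends on the same outcomes as the estimator. The established solution is to prove a limit theorem for fixed sample sizes and then transfer it to the random one. Nordin and Schultzberg do this by citing Anscombe (1952), whose theorem requires both a fixed-sample limit and uniform continuity in probability of the estimator. For sums, the latter is obtained by applying Kolmogorov's maximal inequality on a window of sample sizes, whose relative length is then sent to zero (Rényi, 1957; Gut, 2012). A second approach combines a functional limit theorem with a random time change (Glynn and Whitt, 1992; Blanchet, Glynn and Yang, 2026). A third, common for adaptive experiments, verifies a Lindeberg condition and invokes a martingale central limit theorem (e.g., Yagouti, Degenne and Kaufmann, 2026). Normal limits for several samples of data-dependent sizes are also given by Melfi and Page (2000) and by Shikimi (n.d.), who applies them to sequential intervals for two populations.

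In this paper we show that the transfer step can be dropped. The textbook proof of the central limit theorem starts from the fact that $e^{iuS_n}/\varphi(u)^n$ has mean one, where $S_n$ is a sum of $n$ independent terms with characteristic function $\varphi$. This remains true when $n$ is a bounded stopping time, so that proof can be carried out at the stopping time itself, for both groups at once.

The ingredients are classical. The identity is due to Wald (1944). Dividing by a product of characteristic functions is a known device in limit theory for dependent sums; see Jakubowski (1986). The two inequalities that locate the sample size are those of Chow and Robbins (1965). Our contribution is to combine them into a complete proof for the FWCID, in which each is derived in a few lines.

One qualification concerns the statement of the theorem. The original proof asserts that the estimated variance is almost surely positive. This is true if either outcome distribution is continuous, but not for binary outcomes, where the theorem as printed can be false. We first prove the theorem under this positivity condition, and then determine the limiting coverage without it. Together, the two results cover every case in which the original assertion holds.

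Section 2 fixes the notation. Section 3.1 contains the proof and its consequence for testing. Sections 3.2 and 3.3 treat the conservative design and outcomes with ties, and Section 4 compares the proof with the earlier ones.

## 2 Setup

We use the model of Nordin and Schultzberg (2024). The pairs of potential outcomes $(Y_j(0),Y_j(1))$, $j\ge1$, are independent and identically distributed. For $w=0,1$, the outcome $Y(w)$ has mean $\mu_w$ and variance $\sigma_w^2\in(0,\infty)$. Unit $j$ receives treatment $W_j\in\{0,1\}$, and we observe $Y_j=Y_j(W_j)$. The estimand is $\tau=\mu_1-\mu_0$. We write $n_w$ for the number of units in group $w$ among the first $n$.

**Definition 1.** In a *sequential sampling design*, the assignment sequence $W=(W_j)$ is independent of the sequence of pairs of potential outcomes, and $n_w/n\to p_w$ a.s. for constants $p_0,p_1>0$.

Let $\hat\mu_{wn}$ and $\hat\sigma^2_{wn}$ be the sample mean and the sample variance (with divisor $n_w$) in group $w$. The difference-in-means estimator and its estimated variance are
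$$
\hat\tau_n=\hat\mu_{1n}-\hat\mu_{0n},\qquad V_n=\frac{\hat\sigma^2_{0n}}{n_0}+\frac{\hat\sigma^2_{1n}}{n_1},
$$
with $V_n=\infty$ until both groups have two units. Let $z_q$ be the upper $q$-quantile of the standard normal distribution.

**Definition 2.** For $d>0$ and $0<\alpha<1$, the FWCID has sample size and interval
$$
N=\inf\{n: V_n\le d^2/z_{\alpha/2}^2\},\qquad I_N=[\hat\tau_N-d,\ \hat\tau_N+d].
$$

The final group sizes are denoted by $N_0$ and $N_1$. We also set
$$
S_{wn}=\sum_{j\le n:\,W_j=w}(Y_j-\mu_w),\qquad v=\frac{\sigma_0^2}{p_0}+\frac{\sigma_1^2}{p_1},\qquad t=\frac{v\,z_{\alpha/2}^2}{d^2}.
$$
Thus sampling stops when $V_n\le v/t$, and $d\to0$ means $t\to\infty$.

Apart from the strong law of large numbers, bounded convergence and Slutsky's lemma, we use two basic facts about characteristic functions (see, e.g., Durrett, 2019).

- If $\xi$ has mean zero and finite variance $\sigma^2$, then $\mathbb E(e^{iu\xi})=1-\sigma^2u^2/2+o(u^2)$ as $u\to0$.
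- Random vectors converge in distribution to $Z$ if their characteristic functions converge pointwise to that of $Z$ (Lévy's continuity theorem).

## 3 Coverage of fixed-width confidence intervals

### 3.1 Asymptotic validity of the FWCID

**Theorem 1.** *Consider a sequential sampling design in which $V_n>0$ a.s. for every $n$. Then*
$$
\lim_{d\to0}\mathbb P(\tau\in I_N)=1-\alpha .
$$

*Proof.* By bounded convergence, it is enough to prove this conditionally on $W$. We may therefore take $W$ to be a fixed sequence with $n_w/n\to p_w$, so that the $Y_j$ are independent.

*The sample size.* The strong law in each group gives $nV_n\to v$ a.s. Hence $N$ is finite and, because every $V_n$ is positive, $N\to\infty$ as $t\to\infty$. The stopping rule gives $NV_N\le vN/t<NV_{N-1}$, and both outer terms tend to $v$. Therefore
$$
N/t\to1\quad\text{and}\quad N_w/t\to p_w\qquad\text{a.s.}\tag{1}
$$

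*The characteristic function.* Fix real numbers $a_0,a_1$. By the second-order expansion, for large $t$ we can write
$$
\mathbb E\big(e^{ia_w(Y(w)-\mu_w)/\sqrt t}\big)=e^{-\lambda_w/t},
$$
where the non-random complex numbers $\lambda_w=\lambda_w(t)$ tend to $a_w^2\sigma_w^2/2$. Define
$$
X_n=\frac{a_0S_{0n}+a_1S_{1n}}{\sqrt t},\qquad M_n=\exp\Big(iX_n+\frac{\lambda_0n_0+\lambda_1n_1}{t}\Big),\qquad T=\min(N,\lfloor 2t\rfloor).
$$
The ratio $M_n/M_{n-1}$ is a function of $Y_n$ with mean one, while $M_{n-1}$ and the event $\{N\ge n\}$ depend only on $Y_1,\dots,Y_{n-1}$. Since $M_0=1$, telescoping gives
$$
\mathbb E(M_T)-1=\sum_{n=1}^{\lfloor 2t\rfloor}\mathbb E\big(\mathbf 1_{\{N\ge n\}}M_{n-1}\big)\,\mathbb E\Big(\frac{M_n}{M_{n-1}}-1\Big)=0.\tag{2}
$$
Let $\gamma=(a_0^2p_0\sigma_0^2+a_1^2p_1\sigma_1^2)/2$. By (1), almost surely $T=N$ for all large $t$ and $M_T-e^{iX_N+\gamma}\to0$. This convergence is bounded, since $|M_T|\le e^{2|\lambda_0|+2|\lambda_1|}$. Taking expectations and using (2), we get
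$$
\mathbb E(e^{iX_N})\to e^{-\gamma}.
$$

*The coverage.* As $a_0,a_1$ were arbitrary, the continuity theorem shows that $(S_{0N},S_{1N})/\sqrt t$ converges in distribution to a pair of independent centered normal variables with variances $p_0\sigma_0^2$ and $p_1\sigma_1^2$. By (1) and Slutsky's lemma,
$$
\sqrt t\,(\hat\tau_N-\tau)=\frac{S_{1N}/\sqrt t}{N_1/t}-\frac{S_{0N}/\sqrt t}{N_0/t}\ \Rightarrow\ \mathcal N(0,v).\tag{3}
$$
The event $\tau\in I_N$ is the event $\sqrt t\,|\hat\tau_N-\tau|\le z_{\alpha/2}\sqrt v$, so its probability tends to $1-\alpha$. $\square$

All of the dependence between the sample size and the outcomes is handled by equation (2). That equation holds because the decision to enroll a unit is made before its outcome is seen.

**Corollary 1.** *Under the conditions of Theorem 1, as $d\to0$, we have $\hat\tau_N\to\tau$ in probability, $N/t\to1$ a.s. and $tV_N\to v$ a.s.*

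*Proof.* The first two claims follow from (3) and (1). For the third, write $tV_N=(t/N)\,NV_N$. $\square$

Since $t$ is the sample size that the usual formula would prescribe if the variances were known, the second claim is the asymptotic efficiency of the design.

**Remark 1.** The proof uses only three properties of $V_n$: it is determined by the data on the first $n$ units, it lies in $(0,\infty]$ a.s., and $nV_n\to v$ a.s. Theorem 1 and Corollary 1 hold for any variance estimator with these properties.

**Remark 2.** Assignments may also depend on earlier outcomes. The independence in Definition 1 can be weakened to the requirement that $(Y_n(0),Y_n(1))$ is independent of $H_n=(W_1,\dots,W_n,Y_1,\dots,Y_{n-1})$ for each $n$.

To see this, we do not condition on $W$. Each term of the telescoping sum still has mean zero, because $\mathbb E(M_n/M_{n-1}\mid H_n)=1$. For the strong law, consider the event that unit $n$ is the $k$th member of group $w$ and that the previous $k-1$ outcomes in this group lie in a given Borel set. It is determined by $H_n$, and is hence independent of $Y_n(w)$. Both groups are infinite a.s., so summing over $n$ shows that the successive outcomes in group $w$ are independent copies of $Y(w)$. This is the optional skipping argument of Doob (1936). The rest of the proof is unchanged.

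#### 3.1.1 Consequences for hypothesis testing

The fixed-power design of Nordin and Schultzberg tests $\tau=\tau_{H_0}$ and aims at power $1-\beta$ against $\tau=\tau_{H_0}+\tau_d$. We take $\tau_d>0$, the other sign being symmetric. As $\tau_d\to0$, the distributions of $W$ and of the centered potential outcomes are held fixed.

**Corollary 2.** *Assume the conditions of Theorem 1 and $z_\alpha+z_\beta>0$. Stop at the first $N$ with $V_N\le\tau_d^2/(z_\alpha+z_\beta)^2$, and reject if $\hat\tau_N-\tau_{H_0}>z_\alpha\sqrt{V_N}$. As $\tau_d\to0$, the size tends to $\alpha$ and the power tends to $1-\beta$.*

*Proof.* This is the stopping rule above with $t=v(z_\alpha+z_\beta)^2/\tau_d^2$. The joint distribution of $V_N$ and $\hat\tau_N-\tau$ does not depend on $\mu_0,\mu_1$. By (3) and Corollary 1, $(\hat\tau_N-\tau)/\sqrt{V_N}\Rightarrow\mathcal N(0,1)$ and $\tau_d/\sqrt{V_N}\to z_\alpha+z_\beta$ in probability. Hence $(\hat\tau_N-\tau_{H_0})/\sqrt{V_N}$ has limit $\mathcal N(0,1)$ under the null and $\mathcal N(z_\alpha+z_\beta,1)$ under the alternative. $\square$

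### 3.2 The conservative FWCID

The conservative design in Theorem 2 of Nordin and Schultzberg replaces $V_n$ by
$$
V_n^c=V_n+\Big(\frac1{n_0}+\frac1{n_1}\Big)\phi_n\sqrt{Q_n}.
$$
Here $Q_n$ is the sample variance of the squared within-group residuals. For fixed tuning parameters, the $\phi_n$ are positive constants that tend to zero.

**Corollary 3.** *Assume the conditions of Theorem 1 and that both potential outcomes have finite fourth moments. Then Theorem 1 and Corollary 1 hold with $V_n^c$ in place of $V_n$.*

*Proof.* The quantity $Q_n$ is a polynomial in the shares $n_w/n$ and the first four sample moments of each group. By the strong law, it converges a.s. to a finite limit. Thus $n(V_n^c-V_n)\to0$ a.s. Since $V_n^c\ge V_n>0$, Remark 1 applies. $\square$

### 3.3 Outcomes with ties

We now drop the positivity condition. Let $K$ be the first sample size at which both groups have at least two units, and let $D=\{V_K=0\}$. This is the event that the outcomes seen so far are constant within each group. Outside $D$, some group already contains two different outcomes, so $V_n>0$ for every $n$.

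The condition of Theorem 1 is therefore that $\mathbb P(D)=0$. If $K_0,K_1\ge2$ are the group sizes at time $K$, then
$$
\mathbb P(D\mid W)=\prod_{w=0,1}\ \sum_y\mathbb P(Y(w)=y)^{K_w}.
$$
So the condition holds exactly when at least one of the two outcome distributions has no atoms.

**Theorem 2.** *For every sequential sampling design,*
$$
\lim_{d\to0}\mathbb P(\tau\in I_N)=(1-\alpha)\,\mathbb P(D^c)+\mathbb P\big(D\cap\{\hat\tau_K=\tau\}\big).
$$

*Proof.* We again fix $W$, so that $K$ is a constant, and average over $W$ at the end. On $D$ we have $N=K$ for every $d$, which gives the second term.

The event $D^c$ has positive probability, since the variances are positive, and (1) holds a.s. on it. Moreover, $D^c$ depends only on $Y_1,\dots,Y_K$, and $T\ge K$ once $2t\ge K$. Starting the sum in (2) at $n=K+1$ and inserting the indicator of $D^c$ therefore gives
$$
\mathbb E(M_T\mid D^c)=\mathbb E(M_K\mid D^c).
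$$
The right side tends to one, because $M_K\to1$ boundedly as $t\to\infty$. The part of the proof of Theorem 1 that follows (2) now applies under $\mathbb P(\,\cdot\mid D^c)$, and yields $\mathbb P(\tau\in I_N\mid D^c)\to1-\alpha$. $\square$

For example, let the assignments alternate, and let $Y(0)$ and $Y(1)$ be Bernoulli with means $.1$ and $.2$. Then $K=4$ and $\mathbb P(D)=.82\times.68=.5576$. On $D$ the estimate is an integer, whereas $\tau=.1$. The limiting coverage is $.4424\,(1-\alpha)$, or about 42% for a nominal 95% interval.

**Remark 3.** If the experiment is not allowed to stop while $V_n=0$, the limiting coverage is $1-\alpha$ for all outcome distributions with finite positive variances.

This follows from Remark 1 after replacing each zero value of $V_n$ by $\infty$, which a.s. changes only finitely many terms. The need for such a safeguard is known in the one-sample problem, where Chow and Robbins (1965) add $1/n$ to the sample variance.

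## 4 Discussion

In this paper we have proved the coverage theorem for the FWCID without comparing the stopped experiment with one of fixed size. Written out in full, the proof through Anscombe's theorem shares with ours the limit (1) and the final use of Slutsky's lemma. Between these, it needs the ordinary central limit theorem, a maximal inequality for the gap between the stopped and fixed sums, and a second limit in the length of the window. The gap can instead be bounded by Wald's second-moment identity, but one is still left with a fixed-sample theorem and a remainder to estimate.

Here these steps are replaced by equation (2) and one application of bounded convergence. The only facts used about characteristic functions are the two from which the ordinary central limit theorem is itself proved. Nor do we need the Lindeberg estimates behind a martingale central limit theorem, since each observation has one of only two distributions.

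The results are limits for a fixed data-generating process. They give no rate of convergence, and the coverage of fixed-width procedures is known not to be uniform over distributions in general (Carroll, 1977). For finite-sample behavior, we refer to the simulations of Nordin and Schultzberg (2024).

## References

Anscombe, F. J. (1952). Large-sample theory of sequential estimation. *Proceedings of the Cambridge Philosophical Society* 48, 600–607.

Blanchet, J., Glynn, P. and Yang, W. (2026). Extending subsampling to sequential stopping. arXiv:2609.00717.

Carroll, R. J. (1977). On the uniformity of sequential procedures. *Annals of Statistics* 5, 1039–1046.

Chow, Y. S. and Robbins, H. (1965). On the asymptotic theory of fixed-width sequential confidence intervals for the mean. *Annals of Mathematical Statistics* 36, 457–462.

Doob, J. L. (1936). Note on probability. *Annals of Mathematics* 37, 363–367.

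Durrett, R. (2019). *Probability: Theory and Examples*, 5th ed. Cambridge University Press.

Glynn, P. W. and Whitt, W. (1992). The asymptotic validity of sequential stopping rules for stochastic simulations. *Annals of Applied Probability* 2, 180–198.

Gut, A. (2012). Anscombe's theorem 60 years later. *Sequential Analysis* 31, 368–396.

Jakubowski, A. (1986). Principle of conditioning in limit theorems for sums of random variables. *Annals of Probability* 14, 902–915.

Melfi, V. F. and Page, C. (2000). Estimation after adaptive allocation. *Journal of Statistical Planning and Inference* 87, 353–363.

Nordin, M. and Schultzberg, M. (2024). Precision-based designs for sequential randomized experiments. arXiv:2405.03487.

Rényi, A. (1957). On the asymptotic distribution of the sum of a random number of independent random variables. *Acta Mathematica Academiae Scientiarum Hungaricae* 8, 193–199.

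Robbins, H., Simons, G. and Starr, N. (1967). A sequential analogue of the Behrens–Fisher problem. *Annals of Mathematical Statistics* 38, 1384–1391.

Shikimi, T. (n.d.). Asymptotic normality for sums along data-dependent sampling schemes. Nagasaki University repository, record 23559.

Wald, A. (1944). On cumulative sums of random variables. *Annals of Mathematical Statistics* 15, 283–296.

Yagouti, R., Degenne, R. and Kaufmann, E. (2026). On response-adaptive targeting strategies for multi-treatment experiments. arXiv:2606.17777.
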